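# A direct proof of the convergence of the visco-penalization curve

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, maximal monotone operator, Tikhonov regularization, variational inequality, viscosity, Yosida approximation.

**Abstract**

Let $A$ and $B$ be maximal monotone operators on a Hilbert space whose sum is maximal monotone and has a zero. Combettes and Hirstoaga perturbed the inclusion $0\in Ax+Bx$ by passing to a Yosida approximation of $A$ and adding a viscosity term and an error. The viscosity operator is maximal monotone, bounded on bounded sets, and uniformly monotone with a superlinear modulus. They proved that the perturbed solutions converge strongly to a distinguished zero of $A+B$ when the Yosida index and the error are negligible relative to the viscosity parameter, under an interiority or angle condition and a continuity condition on the modulus. We give a short proof, based on one inequality, which needs none of these last conditions. It also applies to maximal monotone sums of several operators.

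## 1 Problem statement

Let $\mathcal H$ be a real Hilbert space and let $A$ and $B$ be maximal monotone operators on $\mathcal H$. The problem

$$\text{find}\quad x\in Z=\operatorname{zer}(A+B)\tag{1.1}$$

may have many solutions. A viscosity operator $V$ singles out one of them through the variational inequality

$$0\in N_Zx_0+Vx_0.\tag{1.2}$$

We work under the standing hypotheses of Combettes and Hirstoaga [8, Assumption 1.1]. Notation is collected in Section 1.1.

**Assumption 1.1**

(i) The operators $A$, $B$, and $A+B$ from $\mathcal H$ to $2^{\mathcal H}$ are maximal monotone, and $Z=\operatorname{zer}(A+B)\neq\varnothing$.

(ii) The operator $V\colon\mathcal H\to2^{\mathcal H}$ is maximal monotone and has the following two properties.

- (a) For some nondecreasing function $c\colon[0,+\infty[\,\to[0,+\infty[$ which vanishes only at $0$ and satisfies $\lim_{t\to+\infty}c(t)/t=+\infty$,
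$$(\forall(x,u)\in\operatorname{gr}V)(\forall(y,v)\in\operatorname{gr}V)\quad\langle x-y\mid u-v\rangle\geq c(\|x-y\|).\tag{1.3}$$
- (b) The image under $V$ of a bounded set is bounded.

Given $\phi\colon\,]0,1[\,\to\,]0,1[$ and errors $(e_\varepsilon)_{\varepsilon\in]0,1[}$ in $\mathcal H$, the visco-penalization curve is defined by

$$(\forall\varepsilon\in\,]0,1[)\quad0\in{}^{\phi(\varepsilon)}\!Ax_\varepsilon+Bx_\varepsilon+\varepsilon Vx_\varepsilon+e_\varepsilon.\tag{1.4}$$

The main result of [8], its Theorem 3.1, states that $x_\varepsilon\to x_0$ as $\varepsilon\downarrow0$ provided that $(\phi(\varepsilon)+\|e_\varepsilon\|)/\varepsilon\to0$, that $c$ is continuous, and that one of the following holds:

- (C1) $x_0\in\operatorname{int}\operatorname{dom}A$.
- (C2) $x_0\in\operatorname{int}\operatorname{dom}B$.
- (C3) Either $\operatorname{dom}B$ is bounded or $V$ is Lipschitz continuous and strongly monotone, and there are constants $\sigma_1\in\mathbb R$ and $\sigma_2,\sigma_3\geq0$ such that
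$$(\forall\rho\in\,]0,1[)(\forall(x,u)\in\operatorname{gr}B)\quad\langle{}^{\rho}\!Ax\mid u\rangle\geq-\|\sigma_1({}^{\rho}\!Ax)+\sigma_2u\|-\sigma_3.\tag{1.5}$$

The case $A=0$, $V=\operatorname{Id}$, $e_\varepsilon\equiv0$ goes back to Bruck [6], and exact viscosity curves without Yosida approximation are treated in [7]. According to [8, Remark 3.5(i)], Moudafi [10, Theorem 3] announced convergence for $V=\operatorname{Id}$ and $e_\varepsilon\equiv0$ with no condition such as (C1)–(C3). That remark questions whether the required bound on the Yosida approximations is available in this generality.

The proof in [8], the only one of the full theorem known to us, compares (1.4) with the curve obtained by using $A$ in place of ${}^{\phi(\varepsilon)}\!A$. It relies on a convergence theorem for the latter curve, an extension of the Brézis–Crandall–Pazy theorem [4], and a two-parameter family of auxiliary solutions. Conditions (C1)–(C3) serve, case by case, to bound the Yosida approximations uniformly along that family.

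We test (1.4) directly against fixed points of the graph of $A+B$. The error caused by the Yosida approximation then depends only on the test point and on $\phi(\varepsilon)$. As a result, the auxiliary curves, the uniform bound, and the case distinctions all disappear. Theorem 3.1 below is the theorem of [8] with (C1)–(C3) and the continuity of $c$ removed.

The ingredients are not new. The passage from boundedness to weak cluster points to strong convergence is the classical scheme for approximating curves [5, 6, 7]. The completion of the square in Lemma 2.3 also underlies [8, Lemma 2.1], and estimates of this type belong to the theory of variational sums [1, 9]. Graph convergence results from [1] are used to locate weak cluster points in [8, Remark 3.2]. Our contribution is the observation that one such estimate, applied to (1.4) itself, gives the whole convergence statement.

Section 2 contains the textbook facts we use and two lemmas. The theorem is proved in Section 3, and Section 4 treats sums of $m$ operators.

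### 1.1 Notation

The scalar product and norm of $\mathcal H$ are $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The domain, range, graph, and set of zeros of $M\colon\mathcal H\to2^{\mathcal H}$ are $\operatorname{dom}M$, $\operatorname{ran}M$, $\operatorname{gr}M$, and $\operatorname{zer}M$. For $\rho>0$, the Yosida approximation of $M$ is

$${}^{\rho}\!M=\rho^{-1}\big(\operatorname{Id}-(\operatorname{Id}+\rho M)^{-1}\big).$$

If $C$ is a nonempty closed convex set, its normal cone is $N_Cx=\{u\in\mathcal H\mid(\forall y\in C)\ \langle y-x\mid u\rangle\leq0\}$ for $x\in C$, and $N_Cx=\varnothing$ for $x\notin C$.

## 2 Preliminary results

The following standard facts are the only results on monotone operators that our proofs take from the literature.

**Fact 2.1** *Let $M$ and $M'$ be maximal monotone operators on $\mathcal H$.*

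(i) *The set $\operatorname{zer}M$ is closed and convex* [2, Proposition 3.5.6]. *The normal cone operator of a nonempty closed convex set is maximal monotone* [12, Example 32.15].

(ii) *For $\rho>0$, the operator ${}^{\rho}\!M$ is single-valued, everywhere defined, and maximal monotone, and ${}^{\rho}\!Mx\in M\big(x-\rho({}^{\rho}\!Mx)\big)$ for every $x\in\mathcal H$* [2, Theorem 3.5.9].

(iii) *If $\operatorname{dom}M\cap\operatorname{int}\operatorname{dom}M'\neq\varnothing$, then $M+M'$ is maximal monotone* [11], [12, Theorem 32.I].

(iv) *If $M^{-1}$ maps bounded sets to bounded sets, then $\operatorname{ran}M=\mathcal H$* [3, Théorème 2.3], [12, Theorem 32.G].

The first lemma is the usual existence statement (compare [8, Lemma 2.2]). We include its proof for completeness.

**Lemma 2.2** *Suppose that Assumption* 1.1(ii) *holds, let $M$ be maximal monotone, and let $r\in\mathcal H$. Then exactly one point $x\in\mathcal H$ satisfies $r\in Mx+Vx$.*

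*Proof.* Fact 2.1(iv), applied to $V^{-1}$, gives $\operatorname{dom}V=\mathcal H$. Hence $T=M+V$ is maximal monotone by Fact 2.1(iii). For $(x,u)$ and $(y,w)$ in $\operatorname{gr}T$, (1.3) and the monotonicity of $M$ give

$$c(\|x-y\|)\leq\|x-y\|\,\|u-w\|.$$

Taking $u=w=r$ proves uniqueness. Fixing $(y,w)$ and using $c(t)/t\to+\infty$ shows that $T^{-1}$ maps bounded sets to bounded sets. So $r\in\operatorname{ran}T$ by Fact 2.1(iv). □

**Lemma 2.3** *Let $M$ be maximal monotone, let $\rho>0$, let $x\in\mathcal H$, and let $(y,p)\in\operatorname{gr}M$. Then*

$$\langle x-y\mid p-{}^{\rho}\!Mx\rangle\leq\frac{\rho}{4}\|p\|^2.\tag{2.1}$$

*Proof.* Set $a={}^{\rho}\!Mx$. Since $a\in M(x-\rho a)$, monotonicity gives $\langle x-\rho a-y\mid p-a\rangle\leq0$. Therefore

$$\langle x-y\mid p-a\rangle\leq\rho\langle a\mid p-a\rangle=\frac{\rho}{4}\|p\|^2-\rho\Big\|a-\frac p2\Big\|^2\leq\frac{\rho}{4}\|p\|^2.\qquad\square$$

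## 3 The visco-penalization approximating curve

**Theorem 3.1** *Suppose that Assumption* 1.1 *holds, let $\phi\colon\,]0,1[\,\to\,]0,1[$, and let $(e_\varepsilon)_{\varepsilon\in]0,1[}$ be a family in $\mathcal H$. Then* (1.2) *has a unique solution $x_0\in Z$, and* (1.4) *defines a unique family $(x_\varepsilon)_{\varepsilon\in]0,1[}$. If*

$$\frac{\phi(\varepsilon)+\|e_\varepsilon\|}{\varepsilon}\to0\quad\text{as}\quad\varepsilon\downarrow0,\tag{3.1}$$

*then $x_\varepsilon\to x_0$ as $\varepsilon\downarrow0$.*

*Proof.* By Fact 2.1(i)–(iii), the operators $N_Z$ and $\varepsilon^{-1}({}^{\phi(\varepsilon)}\!A+B)$ are maximal monotone. Lemma 2.2, with $r=0$ and $r=-e_\varepsilon/\varepsilon$ respectively, gives the existence and uniqueness of $x_0$ and $x_\varepsilon$. Choose $v_0\in Vx_0$ and $v_\varepsilon\in Vx_\varepsilon$ such that

$$-v_0\in N_Zx_0\quad\text{and}\quad-{}^{\phi(\varepsilon)}\!Ax_\varepsilon-\varepsilon v_\varepsilon-e_\varepsilon\in Bx_\varepsilon.$$

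Let $(y,w)\in\operatorname{gr}(A+B)$, and write $w=p+q$ with $p\in Ay$ and $q\in By$. Lemma 2.3 and the monotonicity of $B$ give

$$\langle x_\varepsilon-y\mid p-{}^{\phi(\varepsilon)}\!Ax_\varepsilon\rangle\leq\frac{\phi(\varepsilon)}4\|p\|^2\quad\text{and}\quad\langle x_\varepsilon-y\mid q+{}^{\phi(\varepsilon)}\!Ax_\varepsilon+\varepsilon v_\varepsilon+e_\varepsilon\rangle\leq0.$$

When we add these inequalities, the Yosida terms cancel. With $\kappa(y,w)=\|p\|^2/4$, which does not depend on $\varepsilon$, we obtain

$$(\forall\varepsilon\in\,]0,1[)\quad\langle x_\varepsilon-y\mid w+\varepsilon v_\varepsilon+e_\varepsilon\rangle\leq\kappa(y,w)\,\phi(\varepsilon).\tag{3.2}$$

Take $(y,w)=(x_0,0)$ in (3.2) and divide by $\varepsilon$. Together with (1.3), this gives

$$c(\|x_\varepsilon-x_0\|)\leq\langle x_\varepsilon-x_0\mid v_\varepsilon-v_0\rangle\leq\Big\langle x_0-x_\varepsilon\;\Big|\;v_0+\frac{e_\varepsilon}{\varepsilon}\Big\rangle+\kappa(x_0,0)\frac{\phi(\varepsilon)}{\varepsilon}.\tag{3.3}$$

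Now assume (3.1) and let $(\varepsilon_n)_{n\in\mathbb N}$ be a sequence in $]0,1[$ tending to $0$. It suffices to show that a subsequence of $(x_{\varepsilon_n})_{n\in\mathbb N}$ converges strongly to $x_0$.

Set $t_n=\|x_{\varepsilon_n}-x_0\|$. By (3.3), $c(t_n)\leq\beta(t_n+1)$ for some constant $\beta$. Since $c(t)/t\to+\infty$, the sequence $(x_{\varepsilon_n})_{n\in\mathbb N}$ is bounded. By Assumption 1.1(ii)(b), so is $(v_{\varepsilon_n})_{n\in\mathbb N}$, and hence $\varepsilon_nv_{\varepsilon_n}+e_{\varepsilon_n}\to0$. Passing to a subsequence, we may assume that $x_{\varepsilon_n}\rightharpoonup x$. Taking the limit in (3.2) yields

$$(\forall(y,w)\in\operatorname{gr}(A+B))\quad\langle x-y\mid w\rangle\leq0.$$

Since $A+B$ is maximal monotone, this means that $x\in Z$.

Along the subsequence, the right-hand side of (3.3) tends to $\langle x_0-x\mid v_0\rangle$. This number is nonpositive because $x\in Z$ and $-v_0\in N_Zx_0$. Thus $c(t_n)\to0$. As $c(t)\geq c(\delta)>0$ whenever $t\geq\delta>0$, we conclude that $t_n\to0$. □

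**Remark 3.2** Theorem 3.1 contains [8, Theorem 3.1], and it applies in situations where (C1)–(C3) all fail. For example, let $\mathcal H=\mathbb R^2$, $A=N_{\mathbb R(1,0)}$, and $B=N_{\mathbb R(1,1)}$. Then $A+B=N_{\{0\}}$, so Assumption 1.1(i) holds, while both domains have empty interior. For $x=(1,1)$ and $u=(1,-1)/\rho\in Bx$, we have ${}^{\rho}\!Ax=(0,1)/\rho$. The left-hand side of (1.5) equals $-\rho^{-2}$ and its right-hand side is $O(\rho^{-1})$, so (1.5) fails for small $\rho$.

**Remark 3.3** Neither part of (3.1) can be weakened in general. If $A=B=0$ and $V=\operatorname{Id}$, then $x_0=0$ and $x_\varepsilon=-e_\varepsilon/\varepsilon$. Next, regard $\mathbb C$ as a real Hilbert space, and take $Ax=\mathrm ix$, $B=-A$, $Vx=x-1$, and $e_\varepsilon\equiv0$. Then $x_0=1$ and $({}^{\rho}\!A+B)x=\rho x/(1+\mathrm i\rho)$, so that

$$\frac1{x_\varepsilon}=1+\frac{\phi(\varepsilon)}{\varepsilon\,(1+\mathrm i\phi(\varepsilon))}.$$

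Hence $x_\varepsilon\to x_0$ if and only if $\phi(\varepsilon)/\varepsilon\to0$.

The choice $V=\operatorname{Id}$ and $e_\varepsilon\equiv0$ gives the statement attributed to Moudafi in [8, Remark 3.5(i)].

**Corollary 3.4** *Suppose that Assumption* 1.1(i) *holds, and let $\phi\colon\,]0,1[\,\to\,]0,1[$ satisfy $\phi(\varepsilon)/\varepsilon\to0$ as $\varepsilon\downarrow0$. Then the unique solution $x_\varepsilon$ of*

$$0\in{}^{\phi(\varepsilon)}\!Ax_\varepsilon+Bx_\varepsilon+\varepsilon x_\varepsilon$$

*converges strongly, as $\varepsilon\downarrow0$, to the zero of $A+B$ of minimal norm.*

*Proof.* The operator $V=\operatorname{Id}$ satisfies Assumption 1.1(ii) with $c(t)=t^2$, and (1.2) then says that $x_0$ is the projection of $0$ onto $Z$. □

## 4 The case of $m$ operators

The same argument handles finite sums, with no need for a product space.

**Theorem 4.1** *Let $A_1,\dots,A_m$ be maximal monotone operators on $\mathcal H$ such that $S=\sum_{i=1}^mA_i$ is maximal monotone and has a zero. Suppose that Assumption* 1.1(ii) *holds, let $\phi\colon\,]0,1[\,\to\,]0,1[$, and let $(e_\varepsilon)_{\varepsilon\in]0,1[}$ be a family in $\mathcal H$. Then the inclusions*

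$$0\in N_{\operatorname{zer}S}\,x_0+Vx_0\quad\text{and}\quad0\in\sum_{i=1}^m{}^{\phi(\varepsilon)}\!A_ix_\varepsilon+\varepsilon Vx_\varepsilon+e_\varepsilon$$

*determine $x_0$ and $(x_\varepsilon)_{\varepsilon\in]0,1[}$ uniquely. If* (3.1) *holds, then $x_\varepsilon\to x_0$ as $\varepsilon\downarrow0$.*

*Proof.* By Fact 2.1, $N_{\operatorname{zer}S}$ and $\varepsilon^{-1}\sum_{i=1}^m{}^{\phi(\varepsilon)}\!A_i$ are maximal monotone, so Lemma 2.2 gives existence and uniqueness. Choose $v_\varepsilon\in Vx_\varepsilon$ with $\varepsilon v_\varepsilon+e_\varepsilon=-\sum_{i=1}^m{}^{\phi(\varepsilon)}\!A_ix_\varepsilon$. Let $(y,w)\in\operatorname{gr}S$, and write $w=\sum_{i=1}^mp_i$ with $p_i\in A_iy$. Summing (2.1) over the operators $A_i$ gives (3.2) with $\kappa(y,w)=\frac14\sum_{i=1}^m\|p_i\|^2$. The part of the proof of Theorem 3.1 that follows (3.2) uses $A$ and $B$ only through their sum, so it applies with $S$ in place of $A+B$. □

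**Remark 4.2** In [8, Theorem 4.2], $V$ is strongly monotone and $x_0$ is required to lie in $\operatorname{int}\bigcap_{i=1}^m\operatorname{dom}A_i$. If this set is merely nonempty, then $S$ is maximal monotone by repeated use of Fact 2.1(iii). Theorem 4.1 therefore contains that result.
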